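# Prescribed time control with bounded input from sampled signs: a sharp condition on the sampling instants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prescribed time sliding mode control brings an $n$th-order system with a bounded matched disturbance to the origin at a given time with a bounded input, but it measures the whole state exactly and continuously. This paper determines how much information this task needs when the sampling instants are fixed in advance. For a single-input system with a drift of linear growth and a constant nonzero gain, the sampled sign of the first state is enough if and only if, in logarithmic time, the instants contain a separated subsequence with lower density above $n(n+1)/2$ samples per halving of the remaining time. The controller knows neither the drift, the gain, the control direction, the disturbance bound nor the size of the initial state. No one-bit sensor works at or below this density. For known locally Lipschitz dynamics with $p$ inputs, an invertible gain, and known bounds on the disturbance and initial state, the threshold is $pn(n+1)/2$ bits per halving, apart from finitely many initial bits. For spacecraft reorientation it is nine.

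*Keywords*: prescribed time control; sliding mode control; singularity; matched disturbances; binary measurements; data rate.

## 1. Introduction

Docking, capture and attitude acquisition have to be completed at an assigned moment. Finite-time and fixed-time methods bound the settling time, while prescribed time methods make it a design parameter. Their gains usually diverge at the deadline, so a central requirement is that the input stay bounded.

Song et al. [2] obtain prescribed time regulation without knowing the disturbance bound. Chen, Ju, Wang and Li [1, Theorem 3] use a time-varying sliding variable to obtain convergence with a nonsingular input for systems of any order. Later designs use bounded gains [3], [4], respect input saturation [5], or need only delayed output measurements [6]. Unknown control directions are discussed in [7]. Limitations have been established in terms of noise [8] and accumulated gain [9]. However, these works assume real-valued measurements. To my knowledge, the information needed for nonsingular prescribed time control has not been determined.

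For stabilization on an infinite horizon, the data-rate theorem [10], [11] answers the corresponding question. After a logarithmic change of time it suggests the number $n(n+1)/2$ found below. However, the schemes attaining that bound use an encoder which knows or reconstructs the state of a known plant. A relay that only reports whether the output is positive has no encoder, and it always cuts the state space in the same direction. The main difficulty is to show that this costs nothing in rate.

Three results are proved.

1) For drifts of linear growth and nearly constant gains, the convergence and nonsingularity of [1, Theorem 3] are obtained from sampled signs of $x_1$, on any separated sequence of density above $n(n+1)/2$. Of the plant, the controller knows only its order (Theorem 1).

2) Density above $n(n+1)/2$ is necessary for every one-bit sensor and every controller with sampling instants fixed in advance. For the sign sensor, a separated subsequence of such density is necessary (Theorem 2).

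3) For all known locally Lipschitz plants with invertible gain, including those of [1, Theorem 3], the same threshold per input is attained on any given bounded set of initial states, with a known disturbance bound and finitely many additional bits (Theorem 3).

These results concern the motion up to the deadline. Holding the state exactly at zero afterwards, as in [1], is impossible with finitely many samples (Remark 4).

Several tools are borrowed. Probing a quantized system through its input goes back to Delchamps [12], and enlarging the range after a failed test to Brockett and Liberzon [13]. Bisecting the volume of an inflated uncertainty set is the Steiner potential method of Liu, Paes Leme and Schneider [14], adapted here to expanding dynamics. The lower bound extends the Brunn–Minkowski argument in [11]. The final condition has the same form as Beurling's sampling condition for band-limited functions.

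Section 2 formulates the problem. Section 3 contains the theorems, Section 4 treats spacecraft reorientation, and Section 5 concludes.

## 2. Problem statement and preliminaries

*2.1 System and measurements*

Consider

$$\dot x_i=x_{i+1}\quad(1\le i<n),\qquad \dot x_n=f(x)+g(x)u+d,\tag{1}$$

where $x_i,u,d\in\mathbb R^p$ and $f,g$ are locally Lipschitz. The system of [1, Theorem 3] has $p=1$. The prescribed time is $t_f$, the remaining time is $\tau=t_f-t$, and $|\cdot|$ is the maximum norm or its induced matrix norm.

**Assumption 1.** The disturbance is measurable and $|d(t)|\le K$, where $K>0$.

The sampling instants $0\le t_0\le t_1\le\dots<t_f$ are fixed in advance and do not accumulate before $t_f$. At $t_k$ the controller receives one bit $Y_k\in\{-1,1\}$. A repeated instant represents several bits.

A *general sensor* computes $Y_k$ as an arbitrary function of $x|_{[0,t_k]}$. For $p=1$, the *sign sensor* returns $Y_k=\operatorname{sign}x_1(t_k)$, with $\operatorname{sign}0=1$. A *controller* computes $u(t)$ from $t$ and the bits received so far, and is measurable and locally bounded in $t$.

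**Definition 1.** A sensor and a controller achieve *nonsingular regulation* on a set of initial states if there is a constant $U$ with the following property. For every initial state in the set and every disturbance satisfying Assumption 1, the solution exists on $[0,t_f)$, satisfies $|x|,|u|\le U$, and tends to zero as $t\to t_f$.

**Definition 2.** Let $\theta=\log_2(t_f/\tau)$, and let $\Lambda=(\theta_k)$ be the sampling sequence in this time. It is *separated* if $\inf_k(\theta_{k+1}-\theta_k)>0$. Its lower uniform density, or simply *density*, is

$$D(\Lambda)=\liminf_{l\to\infty}\ \inf_{a\ge0}\frac{\#\{k:a\le\theta_k<a+l\}}{l}.$$

For example, $t_k=t_f(1-2^{-k/R})$ gives a separated sequence of density $R$.

*2.2 Preliminary*

Let $p=1$, $n-1<\eta\le n$ and $b\ne0$. Put

$$z_i=\frac{x_i}{b\,\tau^{\eta-i+1}},\qquad v=\tau^{n-\eta}u,\qquad w=\frac{\tau^{n-\eta}}{b}\big(f+d+(g-b)u\big).\tag{2}$$

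Then (1) becomes

$$\frac{dz}{d\theta}=Fz+G(v+w).\tag{3}$$

Here $G=(\ln2)e_n$, and $F/\ln2$ has diagonal $\eta,\eta-1,\dots,\eta-n+1$, ones on the superdiagonal, and zeros elsewhere. The pair $(F,G)$ is controllable.

Free motions of the integrator chain are polynomials. Hence

$$(e^{F\theta}a)_1=\sum_{i=0}^{n-1}\alpha_i\,2^{(\eta-i)\theta},$$

where $a\mapsto(\alpha_i)$ is a linear bijection. Define $\|a\|=\sum_i|\alpha_i|$, with closed unit ball $\mathbb B$. For $\theta\ge0$,

$$|a_1|\le\|a\|\le\|e^{F\theta}a\|\le2^{\eta\theta}\|a\|,\qquad \det e^{F\theta}=2^{H\theta},\qquad H=H(\eta)=n\eta-\frac{n(n-1)}2.\tag{4}$$

The case of bounded input is $\eta=n$, where $H=n(n+1)/2$.

**Lemma 1.** For $h,l>0$ there is a constant $C_1$ such that $\|a\|\le C_1\varepsilon$ in each of the following cases. The nodes are increasing points of $[0,l]$ at mutual distance at least $h$.

(a) $|(e^{F\theta_k}a)_1|\le\varepsilon$ at $n$ nodes.

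(b) $(-1)^k(e^{F\theta_k}a)_1\ge-\varepsilon$ at $n+1$ consecutively numbered nodes.

**Proof.** Otherwise normalization and compactness give $\|a\|=1$ and distinct nodes satisfying (a) or (b) with $\varepsilon=0$. Write $(e^{F\theta}a)_1=2^{\eta\theta}P(2^{-\theta})$, with $P\ne0$ and $\deg P<n$. In case (a), $P$ has $n$ zeros. In case (b), the $n$th divided difference of $P$ is zero and all its terms have the same weak sign, so $P$ has $n+1$ zeros. Both are impossible. ∎

## 3. Main contribution

This section constructs the controller, proves that its sampling condition is necessary, and then treats general nonlinear systems.

*3.1 An uncertain high-order system case*

Let $p=1$, and suppose that $\Lambda$ has a separated subsequence of density above $H$. Discard the other samples. There are then $h>0$, $R>H$ and $c\ge0$ such that

$$\theta_{k+1}-\theta_k\ge h,\qquad \theta_{k+j}-\theta_k\le j/R+c\quad\text{for all }k,j.\tag{5}$$

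Indeed, $[\theta_k,\theta_{k+j})$ contains $j$ samples, and every sufficiently long interval contains at least $R$ samples per unit length. In particular, all gaps are at most $\ell=1/R+c$. A *design constant* is a number depending only on $n,\eta,h,R,c$.

The controller works in blocks of consecutive samples. Within a block, shift time and indices so that it starts at $\theta_0=0$.

The first ingredient is a search rule with a tolerance $\delta>0$. Set $S_0=\mathbb B$, and for $k\ge1$ put

$$S_k^-=e^{F(\theta_k-\theta_{k-1})}S_{k-1}.$$

Choose $\beta_k$ so that the hyperplane $z_1=\beta_k$ bisects the volume of $S_k^-+\delta\mathbb B$. On receiving an answer $y_k\in\{-1,1\}$, put

$$S_k=\{z\in S_k^-:\ y_k(z_1-\beta_k)\ge-\delta\}.\tag{6}$$

Some point of $S_k^-$ has $|z_1-\beta_k|\le\delta$. Thus $S_k$ is nonempty, compact and convex for all answers.

**Lemma 2.** For each $\gamma>0$ there are $\delta\in(0,1/4]$ and an integer $m\ge1$, depending only on $\gamma,n,\eta,h,R,c$, such that $\operatorname{diam}S_m\le\gamma$ in the norm $\|\cdot\|$, whatever the answers are.

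**Proof.** Let $P_k=\operatorname{vol}(S_k+\delta\mathbb B)$. There are three steps.

1) *One sample.* By (4), $\mathbb B\subset e^{F\theta}\mathbb B$ for $\theta\ge0$. Therefore

$$P_k\le\operatorname{vol}(S_k^-+\delta\mathbb B)\le2^{H(\theta_k-\theta_{k-1})}P_{k-1}.\tag{7}$$

Since $R>H$, we can fix $Q$ with $\kappa=2^{H/R}(\tfrac12+\tfrac{2n}Q)<1$. Call sample $k$ *thin* if the range of $z_1$ on $S_k^-$ has length at most $Q\delta$.

Suppose a convex body has width $\omega$ in the coordinate $z_1$ and a section $z_1=\text{const}$ of area $A$. The cones joining this section to two points with extreme $z_1$ show that its volume is at least $A\omega/n$. A slab of thickness $2\delta$ therefore contains at most the fraction $2n\delta/\omega$ of its volume.

By (6), $S_k+\delta\mathbb B$ lies in the part of $S_k^-+\delta\mathbb B$ where $y_k(z_1-\beta_k)\ge-2\delta$. This part is one half of the body together with such a slab. Hence, if sample $k$ is not thin,

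$$P_k\le\Big(\frac12+\frac{2n}Q\Big)2^{H(\theta_k-\theta_{k-1})}P_{k-1}.\tag{8}$$

2) *One window.* Fix $m_0\ge n$ with $2^{Hc+n-1}\kappa^{m_0}\le1/2$, and consider the samples $k+1,\dots,k+m_0$. If at most $n-1$ of them are thin, then (5), (7) and (8) give $P_{k+m_0}\le P_k/2$.

Otherwise, take two points of $S_{k+m_0}$ and follow them backwards under $e^{F\theta}$. At each sample $j$ of the window both lie in $S_j^-$. Their first coordinates thus differ by at most $Q\delta$ at $n$ samples. Lemma 1(a), with $l=m_0\ell$, and (4) give

$$\operatorname{diam}S_{k+m_0}\le2^{\eta m_0\ell}C_1Q\delta.$$

In both cases,

$$P_{k+m_0}\le\max\{P_k/2,\ C_2\delta^n\},\tag{9}$$

where the design constant $C_2$ does not depend on $\delta$.

3) *From volume to diameter.* By (9), $P_m\le C_2\delta^n$ for a sufficiently large multiple $m$ of $m_0$, depending on $\delta$. Along a diameter of $S_m$ one can centre at least $\operatorname{diam}S_m/(2\delta)$ translates of $\delta\mathbb B$ with disjoint interiors. They all lie in $S_m+\delta\mathbb B$, so

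$$\operatorname{diam}S_m\le2C_2\delta/\operatorname{vol}\mathbb B.$$

Choose first $\delta$ and then $m$. ∎

Fix $\gamma=2^{-\eta(n+2)\ell}/4$ and the corresponding $\delta,m$. A block is the interval $[\theta_0,\theta_{m+n+2}]$, and its endpoint starts the next block. It has two parameters: a range $M>0$ and a guess $s\in\{-1,1\}$ of the control direction. The answers are $y_k=sY_k$.

The sensor threshold is fixed at zero, so the input has to create the thresholds $\beta_k$. Let

$$d\xi/d\theta=F\xi+Gv,\qquad \xi(0)=\xi_0=0.$$

The controller steers $\xi(\theta_k)$ to

$$\xi_k=\begin{cases}-M\beta_ke_1,&1\le k\le m,\\ -M\hat z_k+(-1)^kMe_1,&m+1\le k\le m+n+1,\\ -M\hat z_k,&k=m+n+2.\end{cases}\tag{10}$$

Here $\hat z$ is any chosen point of $S_m$, and $\hat z_k=e^{F(\theta_k-\theta_m)}\hat z$. Each $\xi_k$ is known at time $\theta_{k-1}$.

Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. On a gap $[\theta_{k-1},\theta_k]$ of length $l$, the control law is

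$$v(\theta)=\chi\Big(\frac{\theta-\theta_{k-1}}l\Big)G^Te^{F^T(\theta_k-\theta)}\Sigma_l^{-1}\big(\xi_k-e^{Fl}\xi_{k-1}\big),\qquad u=\tau^{\eta-n}v,\tag{11}$$

where

$$\Sigma_l=\int_0^l\chi(r/l)\,e^{F(l-r)}GG^Te^{F^T(l-r)}\,dr.$$

By controllability and compactness, $\Sigma_l$ is uniformly positive definite for $h\le l\le\ell$.

The block *passes* if $y_k=(-1)^k$ for $m+1\le k\le m+n+1$. Otherwise it *fails*.

We also allow sensor errors, $Y_k=\operatorname{sign}(x_1(t_k)+\nu_k)$. Let $Z$ and $Z^+$ be the values of $\|z\|$ at the start and end of the block. Let $W$ be the larger of $\operatorname{ess\,sup}|w|$ and $\max_k|\nu_k|/(|b|(t_f-t_k)^\eta)$ on the block.

**Lemma 3.** There are design constants $C\ge1$ and $\varepsilon_1\in(0,1]$ with these properties.

(a) On the block, $|v|\le CM$ and $\|z\|\le C(Z+M+W)$. This also holds on any initial segment, with $W$ taken over that segment.

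(b) If the block passes, then $Z\le C(M+W)$.

(c) If $s=\operatorname{sign}b$, $Z\le M$ and $W\le\varepsilon_1M$, then the block passes and $Z^+\le M/2$.

**Proof.** The length of a block is bounded by a design constant. So are $|\beta_k|$ and $\|\hat z_k\|$, for all answers. Thus $|v|/M$ and $\|\xi\|/M$ are bounded by design constants. Variation of constants gives

$$z(\theta)=e^{F\theta}z(0)+\xi(\theta)+\zeta(\theta),\qquad \|\zeta(\theta)\|+W\le C_3W,\tag{12}$$

with a design constant $C_3\ge1$. This proves (a).

If the block passes, the $n+1$ test readings alternate. Up to a common sign, $(-1)^kz_1(\theta_k)\ge-W$ at these samples. Insert (12) and apply Lemma 1(b) to $z(0)$ or $-z(0)$. This proves (b).

For (c), take $\varepsilon_1=\delta/C_3$ and put $a=z(0)/M\in\mathbb B$. Since $s=\operatorname{sign}b$, we have $y_kz_1(\theta_k)\ge-W$. By (10) and (12),

$$y_k\big((e^{F\theta_k}a)_1-\beta_k\big)\ge-\delta\qquad(1\le k\le m).$$

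Induction on $k$ gives $e^{F\theta_m}a\in S_m$. Lemma 2 and the choice of $\gamma$ then give $\|e^{F\theta_k}a-\hat z_k\|\le1/4$ for $m<k\le m+n+2$.

At a test sample, $z_1$ plus the scaled sensor error differs from $(-1)^kM$ by at most $M/4+\delta M\le M/2$. Hence the block passes. At the endpoint, the same estimate gives $Z^+\le M/2$. ∎

The complete controller applies $u=0$ until the first sample and starts with $M=1$, $s=1$. After each block it makes the update

$$(M,s)\mapsto\begin{cases}(M,s),&\text{if the block passes},\\ (36C^3M,\,-s),&\text{if it fails}.\end{cases}\tag{13}$$

Put $\varepsilon_0=\varepsilon_1/(12C^2)$.

**Theorem 1.** Let $p=1$ and $n-1<\eta\le n$, and let $\Lambda$ have a separated subsequence of density above $H(\eta)$. Suppose Assumption 1 holds and, for some $b\ne0$ and $L\ge0$,

$$|f(x)|\le L(1+|x|),\qquad |g(x)-b|\le\varepsilon_0|b|,\qquad |\nu_k|\le L(t_f-t_k)^\eta.$$

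Apply the controller (10), (11), (13), which does not depend on $f,g,b,K,L$ or $x(0)$. Then every solution exists on $[0,t_f)$, the input is smooth there, and

$$|x_i(t)|\le U(t_f-t)^{\eta-i+1},\qquad |u(t)|\le U(t_f-t)^{\eta-n}.\tag{14}$$

For the given controller, $U$ depends only on $b,K,L$ and a bound on $|x(0)|$. In particular, for $\eta=n$ it achieves nonsingular regulation on every bounded set.

**Proof.** We estimate a single block and then count the failures. Bounds below may depend on the data listed for $U$.

1) *Estimates for a block.* The input is smooth because (11) vanishes near every sample. Linear growth excludes escape before $t_f$. Put $K'=\big(t_f^{n-\eta}(K+L)+L\big)/|b|$. By (2),

$$|w|\le K'+C'L\tau\|z\|+\varepsilon_0|v|,$$

where $C'$ depends only on $n,\eta,t_f$. The scaled sensor errors are at most $K'$.

From some block $j_0$ on, $C'L\tau\le\varepsilon_0$. Before that block, $M\le(36C^3)^{j_0}$, so Gronwall's inequality bounds the state.

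On each block from $j_0$ on, Lemma 3(a) gives $W\le K'+\varepsilon_0C(Z+2M+W)$. Hence

$$W\le2K'+\frac{\varepsilon_1}{6C}(Z+2M).\tag{15}$$

Substitution in Lemma 3(a) gives

$$\sup\|z\|\le2C(Z+M+K').\tag{16}$$

If the block passes, Lemma 3(b) and (15) give $Z\le3C(M+K')$, and therefore

$$Z^+\le8C^2(M+K').\tag{17}$$

Call such a block *good* if $s=\operatorname{sign}b$, $Z\le M$ and $M\ge4K'/\varepsilon_1$. On a good block, (15) gives $W\le\varepsilon_1M$. By Lemma 3(c), it passes and the next block is good.

2) *The number of failures.* As long as at most $N$ blocks have failed, $M\le(36C^3)^N$. Applying (17) to passed blocks and (16) to failed blocks then bounds $Z$ in terms of $N$.

A bounded number of failures makes $M\ge4K'/\varepsilon_1$. If this never happens, the number of failures is already bounded. Otherwise, consider the first block from $j_0$ on where it holds. There the ratio $\varrho=Z/M$ is bounded. From then on $K'\le M$, and (13), (16), (17) give:

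- after a passed block, $\varrho\le16C^2$;
- a failed block with $\varrho>16C^2$ divides $\varrho$ by at least $9$;
- after a failed block with $\varrho\le16C^2$, the new ratio is at most $1$.

Thus only a bounded number of failures can occur while $\varrho>16C^2$, and once $\varrho\le16C^2$ it stays so. Each subsequent failure is followed by a block with $Z\le M$. Successive failures reverse $s$, so after at most two of them the block is good and no failure follows.

The total number of failures is therefore bounded, and so are $M$ and $Z$. By Lemma 3(a) and (16), $v$ and $z$ are bounded. This is (14). ∎

**Remark 1.** Suppose the sensor errors satisfy only $|\nu_k|\le\bar\nu<t_f^n$. Take $\eta=n$ and $L\ge1$, and switch the input off when $\tau=\bar\nu^{1/n}$. Theorem 1 applies up to that moment, and $\dot x_n$ is bounded afterwards. Taylor's formula gives $|x_i(t_f)|=O(\bar\nu^{(n-i+1)/n})$. These are the accuracy orders of high-order sliding modes with real-valued output measurements [15].

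*3.2 The necessity of the sampling condition*

The next result holds for every plant (1), even if the controller knows the plant and its initial state.

**Theorem 2.** Suppose nonsingular regulation of (1) is achieved for one initial state.

(a) For any general sensor, $D(\Lambda)>pn(n+1)/2$.

(b) If $p=1$ and the sensor is the sign sensor, then $\Lambda$ has a separated subsequence of density above $n(n+1)/2$.

**Proof.** Write $H_p=pn(n+1)/2$. The argument has three steps.

1) *Reduction to a linear plant.* Clip the controller to $|u|\le U$. This changes no admissible trajectory. Since $\dot x_n$ is uniformly bounded and $x\to0$, integration backwards from $t_f$ gives

$$|x_i(t)|\le U'\tau^{n-i+1}\tag{18}$$

for all admissible disturbances. Choose $r>0$ such that

$$|f(x)-f(0)|+U|g(x)-g(0)|\le K/2\qquad\text{for }|x|\le r.$$

Choose $t_*<t_f$ so that (18) implies $|x|\le r/2$ for $t\ge t_*$.

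Run the loop with $d=0$ until $t_*$. Then replace the last equation of the plant by

$$\dot x_n=f(0)+g(0)u+d',\qquad|d'|\le K/2.$$

While $|x|\le r$, this run is a trajectory of the original loop for an admissible $d$. It therefore obeys (18), and by continuity it never reaches $|x|=r$.

Scale the state as in (2), componentwise, with $\eta=n$ and $b=1$. For $\theta\ge\theta_*=\theta(t_*)$, these runs solve $p$ copies of (3), with $v=f(0)+g(0)u$ and $w=d'$. They stay in a fixed box of volume $\bar V$, and $|dz/d\theta|$ is uniformly bounded. The free flow over a time $\theta$ has determinant $2^{H_p\theta}$.

2) *Volume estimates.* For each word of bits received strictly before $\theta$, take the closure of the set of states $z(\theta)$ reached by runs producing that word. Let $V(\theta)\le\bar V$ be the largest volume of these sets.

If $[\theta,\theta')$ contains $N$ samples, then

$$V(\theta')\ge2^{H_p(\theta'-\theta)-N}V(\theta).\tag{19}$$

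To see this, take a maximizing word and continue all its runs with $d'=0$. They split into at most $2^N$ classes according to the new bits. For some class, the closure of its states at $\theta$ has volume at least $2^{-N}V(\theta)$. Runs in a class share their input, so their states move by one affine map, of determinant $2^{H_p(\theta'-\theta)}$.

Put $\Delta=1/(4H_p)$. By controllability, the states reachable from zero in time $\Delta$ under $d'$ alone form a compact set of volume $V_0>0$. Recall the Brunn–Minkowski inequality for nonempty compact sets in $\mathbb R^{q}$, here with $q=np$:

$$\operatorname{vol}(A+B)^{1/q}\ge(\operatorname{vol}A)^{1/q}+(\operatorname{vol}B)^{1/q}.$$

If $[\theta,\theta+\Delta)$ has no sample, it gives $V(\theta+\Delta)^{1/q}\ge(2^{1/4}V(\theta))^{1/q}+V_0^{1/q}$. Since $V\le\bar V$, there is a constant $\mu>0$ such that, on every such interval,

$$V(\theta+\Delta)\ge\max\{V_0,\ 2^{1/4+\mu}V(\theta)\}.\tag{20}$$

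For the sign sensor there is a further estimate. If $0<\theta'-\theta\le h$, then

$$V(\theta')\ge2^{H_p(\theta'-\theta)-1}\big(V(\theta)-C_4h\big),\tag{21}$$

however many samples lie in the interval. Here $C_4$ does not depend on $h$. Indeed, $z_1$ can change sign during the interval only if it starts in a slab $|z_1|\le\text{const}\cdot h$, whose volume in the box is at most $C_4h$. The remaining runs form just two classes.

3) *Counting.* Fix an integer $J>10$ with

$$\mu(J/2-5)-4>\log_2(\bar V/V_0).\tag{22}$$

In case (a), call each sample a *group*. In case (b), first choose $0<h\le\Delta$ with $C_4h\le2^{-J-2}V_0/J$. Let $\lambda_1$ be the first sample and $\lambda_{i+1}$ the first sample at or after $\lambda_i+h$. The groups are then the disjoint intervals $[\lambda_i,\lambda_i+h)$, which cover all samples.

We claim that every window $[a,a+J\Delta)$ with $a\ge\theta_*$ meets more than $J/4+2$ groups. Suppose it meets $N\le J/4+2$ groups. Divide it into $J$ half-open cells of length $\Delta$, and call a cell *empty* if it meets no group. A group meets at most two cells, so at least $J/2-4$ cells are empty.

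Let $J_0$ cells, meeting $N_0$ groups, precede the first empty cell. Let $J_1=J-J_0-1$ cells, meeting $N_1=N-N_0$ groups, follow it. Since $J_0\le2N_0$,

$$J_1/4-N_1\ge(J-1)/4-N\ge-9/4.$$

At the end of the first empty cell, $V\ge V_0$. Apply (20) on the later empty cells. In case (a), apply (19) on the remaining cells. In case (b), apply (21) on the groups and (19) on the remaining pieces, which have no samples.

In case (b), as long as $V\ge2^{-J-1}V_0$, subtracting $C_4h$ reduces $V$ by at most the fraction $1/(2J)$. Since $N_1\le J$ and $(1-1/(2J))^J\ge1/2$, this lower bound on $V$ persists by induction, and all subtractions together cost at most a factor $2$. In both cases,

$$\bar V\ge V_0\,2^{J_1/4-N_1+\mu(J/2-5)-1}\ge V_0\,2^{\mu(J/2-5)-4}.$$

This contradicts (22) and proves the claim.

At most one group meeting a window starts before it. Every window therefore contains more than $J/4+1$ samples in case (a), and more than $J/4+1$ points $\lambda_i$ in case (b). The corresponding density is at least $(J/4+1)/(J\Delta)>H_p$. ∎

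Theorems 1 and 2 give an exact characterization.

**Corollary 1.** Let $p=1$, let $f$ have linear growth, and let $g$ be a nonzero constant. Under Assumption 1, a controller using the sign sensor can achieve nonsingular regulation on all bounded sets if and only if $\Lambda$ has a separated subsequence of density above $n(n+1)/2$. For $t_k=t_f(1-2^{-k/R})$ the condition is

$$R>\frac{n(n+1)}2,$$

and it is the same for general sensors.

**Remark 2.** Avoiding the singularity raises the critical rate by exactly $n$ bits per halving. Letting $\eta$ approach $n-1$ in Theorem 1 shows that every $R>n(n-1)/2$ gives a bounded, convergent state, with a possibly unbounded input.

Conversely, let $p=1$, $f=d=0$ and $g=1$. Suppose $|x|\le U$ and $x\to0$ for a ball of initial states. Then $|x_i|\le U\tau^{n-i}$. Initial states sharing the $N(t)$ bits received by time $t$ are carried by one volume-preserving affine map into a box of volume $(2U)^n\tau^{n(n-1)/2}$. Hence $N(t)\ge\frac{n(n-1)}2\theta-O(1)$.

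*3.3 A general nonlinear system case*

The restrictions on $f$ and $g$ in Theorem 1 can be removed when the model is known and finitely many further bits are available.

**Theorem 3.** Let $f,g$ be known, with $g(x)$ invertible for all $x$. Let $K$ and a bound $|x(0)|\le X$ be known. Let $\Lambda$ be separated, with $D(\Lambda)>n(n+1)/2$. Then there is $t_*<t_f$ such that nonsingular regulation is achieved using only:

- finitely many bits from a general sensor, at predetermined instants in $[0,t_*]$;
- the $p$ signs of the components of $x_1$ at the instants of $\Lambda$ after $t_*$.

Moreover, $|x(t)|\le X_1$, where $X_1$ depends only on $n,X,t_f$. Together with Theorem 2(a), this shows that the infimum of the feasible bit densities is $pn(n+1)/2$ and is not attained.

**Proof.** We design the two phases in reverse order.

1) *For $t\ge t_*$.* Put $u=g(0)^{-1}v$. Generate each component of $v$ by (10) and (11), with $\eta=n$, $b=s=1$, and the fixed range $M=(|f(0)|+K+1)/\varepsilon_1$. Each channel obeys (3), with the corresponding component of

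$$w=f(x)+d+\big(g(x)g(0)^{-1}-I\big)v.$$

Since $|v|\le CM$, there is $r\in(0,1]$ such that $|w|\le\varepsilon_1M$ whenever $|x|\le r$. If all channels start with $Z\le M$, Lemma 3(a) and (c) give $\|z\|\le3CM$ in every channel as long as $|x|\le r$.

Choose a sampling instant $t_*\ge t_f/2$ so late that this bound implies $|x|\le r/2$ for $t\ge t_*$. By continuity the bound then holds on all of $[t_*,t_f)$. Thus $u$ is bounded and $x\to0$. The condition $Z\le M$ at $t_*$ holds if $|x(t_*)|\le r_1$, for a suitable $r_1\in(0,1)$.

2) *For $t<t_*$.* At $t=0$, transmit a rounded initial state $\hat x_0$ with $|\hat x_0|\le X+1$. Let $x^r$ be the trajectory of the chain from $\hat x_0$ to $x^r(t_*)=0$ whose first component is the Hermite polynomial of degree at most $2n-1$. Since $t_f/2\le t_*<t_f$, we have $|x^r|\le X_1-1$, with $X_1$ depending only on $n,X,t_f$.

Choose a gain matrix $\mathcal K$ placing all poles of

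$$\dot e_i=e_{i+1},\qquad \dot e_n=\mathcal Ke+\tilde d$$

at $-\lambda$. The zero-state response to $|\tilde d|\le K+1$ is $O((K+1)/\lambda)$, so it is at most $r_1/2$ for large $\lambda$. Then round $x(0)$ finely enough that the free response from $x(0)-\hat x_0$ is also at most $r_1/2$. Define

$$\varphi(t,x)=g(x)^{-1}\big(\dot x_n^r+\mathcal K(x-x^r)-f(x)\big).$$

Apply $u=\varphi(t,\hat x)$, where $\hat x$ is the latest periodic sample of $x$, rounded to a finite grid.

While $|x|\le X_1$, the speed $|\dot x|$ is bounded independently of the period and of sufficiently fine grids. By uniform continuity, a small period and a fine grid ensure $|g(x)(\varphi(t,\hat x)-\varphi(t,x))|\le1$. The error $e=x-x^r$ then solves the system above with $|\tilde d|\le K+1$, so $|e|\le r_1<1$. Hence $|x|$ never reaches $X_1$, and $|x(t_*)|\le r_1$. This phase uses a bounded input and finitely many bits. ∎

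**Remark 3.** For general $f$, the initial schedule has to depend on $X$. Take $p=1$, $f=x_n^3$ and $g=1$. With a fixed schedule and sensor, two initial states with arbitrarily distant last coordinates produce the same bits at $t=0$. Their difference $e>0$ in that coordinate satisfies $\dot e\ge e^3/4$, so one solution escapes before any further bit arrives. Some growth restriction is therefore needed in Theorem 1.

**Remark 4.** If continuous state measurement is available for $t\ge t_f$, the classical sliding mode phase of [1] can be appended to keep $x=0$. No scheme with finitely many samples on an interval can do this. Between two samples the input cannot react to $d$, so it cannot cancel both of two different constant disturbances.

## 4. Applications to the spacecraft attitude control

Consider a rigid spacecraft with known inertia $\mathcal J$ that must come to rest at a fixed target attitude. Let $(q_v,q_4)$ be the error quaternion and $\sigma=q_v/(1+q_4)$ the modified Rodrigues parameters. Every initial attitude has a representative with $\sigma^T\sigma\le1$. The equations are

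$$\dot\sigma=\Xi(\sigma)\omega,\qquad \mathcal J\dot\omega=-\omega^\times\mathcal J\omega+u+d_0,\qquad|d_0|\le K_0,$$

where

$$\Xi(\sigma)=\tfrac14\big[(1-\sigma^T\sigma)I+2\sigma^\times+2\sigma\sigma^T\big],\qquad \Xi^T\Xi=\Big(\frac{1+\sigma^T\sigma}4\Big)^2I.$$

**Corollary 2.** Let $K_0>0$ and a bound on $|\omega(0)|$ be known, and let $R>3$. From every initial attitude, $(\sigma,\omega)$ can be brought to zero at $t_f$ with bounded torque. After finitely many initial bits, the controller needs only the signs of the three components of $q_v$ at the instants $t_f(1-2^{-k/R})$.

Conversely, suppose a scheme with predetermined sampling instants brings $(\sigma,\omega)$ to zero at $t_f$ for all such $d_0$, with $\sigma,\omega,u$ uniformly bounded. Then its bit density exceeds $9$.

**Proof.** With $x_1=\sigma$ and $x_2=\dot\sigma$, the model has the form (1) with $n=2$, $p=3$, smooth $f$, invertible $g=\Xi\mathcal J^{-1}$, and $d=g\,d_0$. The components of $\sigma$ and $q_v$ have the same signs.

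The bound $X_1$ in Theorem 3 does not depend on $K$. Apply that theorem with $K=K_0\max_{|x|\le X_1+1}|g(x)|$. Assumption 1 holds while $|x|\le X_1+1$, and during that time the theorem gives $|x|\le X_1$. By continuity it holds throughout.

For the converse, $g^{-1}$ is bounded on $\mathbb R^3$. Every $d$ with a sufficiently small bound is therefore produced by the admissible torque $d_0=g^{-1}d$. Theorem 2(a) applies. ∎

## 5. Conclusion

For single-input systems with a drift of linear growth and a constant nonzero gain, nonsingular prescribed time regulation needs only sampled signs of one output. The feasible predetermined sampling sequences are exactly those containing a separated subsequence of density above $n(n+1)/2$, and no encoder lowers this number. The same threshold per input holds for known nonlinear plants with invertible gain and a known disturbance bound, on bounded sets of initial states.

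The constants in the construction are not optimized. The least input amplitude at a given density, and the density required under large variations of an unknown gain, remain open.
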